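# Exponentially Input-to-State Stable Bilateral Teleoperation Can Require Nearly Linear Gain Growth, Even With a Known Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic interconnection and damping injection makes a delayed teleoperator exponentially input-to-state stable with gains that grow quadratically with the velocities. This paper determines, up to a squared logarithm, how far that growth can be reduced in the worst case. It constructs a two-joint robot model with the standard structural properties, whose inertia matrix is periodic and has Lipschitz first derivatives. For two such robots and any positive communication delay, every causal controller based on position and velocity measurements needs a gain of order at least $R/\ln^2R$ to reduce an initial position error $R$ exponentially under small forces. Here the gain bounds the sensitivity of the torque to the local velocity, and the gain times the speed bounds the torque and its sensitivity to the local position. The controller may know the model, have any memory and exchange any messages. Conversely, a gain of order $R$ suffices for all robots with the standard properties, under bounded time-varying delays. The constructed inertia matrix is not claimed to be that of a serial arm.

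## I. Introduction

A bilateral teleoperator must keep two distant robots together while a user and an environment push on them. Yang, Constantinescu and Shi [1] treat these forces as inputs and make the teleoperator exponentially input-to-state stable (ISS). Their controller dominates the Coriolis effects with gains that are quadratic in the velocities, so its torques are cubic in the state. This raises the question of how much of that growth another design could remove.

Stability alone needs no growth. Proportional plus damping control synchronizes delayed teleoperators with constant gains [2], and a strict Lyapunov-Krasovskii functional shows that it is ISS [3]. Small-gain designs offer another route to stability under delays [4]. Model-based tracking controllers such as [5] compensate the Coriolis torques, so their sensitivity to velocity grows linearly with the speed. An exact model might seem to make even this unnecessary, because a robot can coast along a geodesic of its inertia metric at any speed without torque.

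Known negative results for robots address particular controllers. A Proportional-Derivative loop around an arm with a prismatic joint can fail to be ISS [6]. Zhao, Zhu and Guo [7] construct a robot model that no PID controller with scalar gains regulates globally. Limits that hold for all feedback laws, such as those of Xie and Guo [8], exploit uncertainty in the plant. None of these results bounds the gain that an arbitrary controller needs for a known, fully actuated robot.

This paper proves such a bound. For one fixed two-joint model, Theorem 1 shows that inputs of size $\varepsilon$ can hold the net speed of both robots to order $\sqrt{LV}\ln(V/\varepsilon)$, where $L$ is the gain and $V$ bounds the velocities. It follows that exponential ISS requires a gain of order at least $R/\ln^2R$ at initial error $R$. The result assumes a positive communication delay and excludes force and acceleration sensing. Theorem 2 attains a gain of order $R$, so the optimal worst-case growth exponent is one.

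The methods closest to the proof come from dynamical systems. Donnay [9] and Burns and Gerber [10] obtain chaotic geodesic flows by closing a negatively curved surface with focusing caps, and the use of hemispheres for this purpose goes back to Osserman. Their analysis uses invariant cones [11]. Steering a chaotic motion in logarithmic time with a small perturbation is the targeting idea of [12]. The new step is to carry out such steering against an arbitrary feedback with memory, down to the small crossing angles at which a flat neck below the cap detains the robot.

## II. Preliminaries

### A. System Dynamics

The master and slave obey

$$
M_i(q_i)\ddot q_i+\mathbf C_i(q_i,\dot q_i)\dot q_i=\tau_i+u_i,\qquad i=m,s, \tag{1}
$$

where $\tau_i$ are the control torques and $u_m,u_s$ are the user and environment torques. As in [1], $q_i\in\mathbb R^n$, so position errors count full revolutions. The standard properties are:

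- **P.1** $M_i$ is symmetric and $\lambda_1I\preceq M_i(q)\preceq\lambda_2I$, with $\lambda_1>0$.
- **P.2** $\dot M_i-2\mathbf C_i$ is skew-symmetric.
- **P.3** $\|\mathbf C_i(q,v)v'\|\le c_0\|v\|\|v'\|$.

The lower bound uses two assumptions.

- **A.1** Each station computes its torque and its messages causally from time, its own position and velocity history, and the messages received. Messages are arbitrary and arrive after a constant delay $d>0$.
- **A.2** An input is *admissible* if it is piecewise continuous and $\|u_i\|\le\varepsilon$, for a fixed $\varepsilon\in(0,1]$. Each admissible input produces a unique closed-loop motion, which depends causally on it.

A design for all delays in $[0,\bar d]$, with $\bar d>0$, must in particular handle the constant delay in A.1.

### B. Input-to-State Stability and Feedback Gain

Let $x=(\dot q_m,\dot q_s,q_m-q_s)$.

**D.1** The teleoperator is *exponentially ISS* if $\|x(t)\|$ is bounded by a constant times $e^{-\kappa t}$ times the norm of the initial data, plus a class $\mathcal K$ function of the supremum norm of the input.

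Only one consequence of D.1 is needed. For constants $A\ge1$, $B\ge0$, $\kappa>0$ and every large $R$, the teleoperator can be started at rest with $\|q_m-q_s\|=R$ so that

$$
\|x(t)\|\le ARe^{-\kappa t}+B\quad\text{for all }t\ge0\text{ and all admissible inputs.} \tag{2}
$$

**D.2** Fix the initial data. The closed loop has *speed* $V\ge2$ and *gain* $L\ge1$ on $[0,T]$ if two conditions hold there. First, all admissible inputs give

$$
\|\dot q_i\|\le V,\qquad\|\tau_i\|\le LV. \tag{3}
$$

Second, if two admissible inputs agree before $t_0$, then for almost every $t\in[t_0,t_0+d]$ their motions satisfy

$$
\|\tau_i(t)-\tilde\tau_i(t)\|\le L\sup_{[t_0,t]}\Big(V\|q_i-\tilde q_i\|+\|\dot q_i-\dot{\tilde q}_i\|\Big). \tag{4}
$$

**Remark 1.** The two motions in (4) receive identical messages, so (4) restricts only the local loop. D.2 allows damping $L$, stiffness $LV$, and any feedforward torque within the bound $LV$. If no finite $L$ exists, the gain is infinite.

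### C. Hyperbolic Surfaces

The construction uses three standard facts [13], [14].

- **L.1** There is a compact surface $\Sigma$ of curvature $-1$ that is a torus with one hole, bounded by a closed geodesic of length $2\pi$. For some $\rho\in(0,1)$, the points at distance $r\le4\rho$ from its boundary form an annulus with metric $dr^2+\cosh^2r\,d\theta^2$.
- **L.2** The universal cover of $\Sigma$ is a convex subset of the hyperbolic plane. Its points at infinity form a Cantor set.
- **L.3** The unit vectors of the hyperbolic plane that aim at a given point at infinity form a smooth surface. Its tangent spaces correspond to the Jacobi fields spanned by $\mathbf t$ and $e^{-s}\mathbf n$, where $\mathbf t,\mathbf n$ are the unit tangent and normal of the geodesic and $s$ is arc length.

## III. Main Result

This section constructs the robot, studies its fast motions over a short time slot, derives the lower bound, and gives a controller that nearly attains it.

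### A. The Robot

Attach to $\partial\Sigma$ a flat cylinder of length one, and close it with a unit hemisphere. The metric there is $dr^2+f(r)^2d\theta^2$, with

$$
f(r)=\begin{cases}\cosh r,&0\le r\le4\rho,\\ 1,&-1\le r\le0,\\ \cos(r+1),&-1-\pi/2\le r\le-1.\end{cases} \tag{5}
$$

The result is a torus whose curvature $K$ equals $-1$, $0$ and $1$ on the three pieces. A diffeomorphism with $\mathbb R^2/2\pi\mathbb Z^2$ turns its metric into a periodic matrix $M_*(q)$. Since $f_r$ is Lipschitz, so are the first derivatives of $M_*$. With the Coriolis matrix given by the Christoffel symbols, P.1–P.3 hold, and (1) says that the covariant acceleration equals $M_*^{-1}(\tau_i+u_i)$.

Below, $|\cdot|$, $\operatorname{dist}$ and the covariant derivative $\nabla$ refer to this metric on $\mathbb R^2$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $M_*$.

The copies of $\{r\le0\}$ in $\mathbb R^2$ are called *pockets*, and their complement is the *exterior*. Each pocket has a *middle circle* $r=-1/2$ and an *equator* $r=-1$. The $4\rho$-neighborhoods of the pockets are disjoint and have bounded diameter. Hence a curve of speed at most $2$ that spends time $s_{\rm ext}$ in the exterior meets at most $C(1+s_{\rm ext})$ pockets, and

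$$
\text{the distance between its ends is at most }C(1+s_{\rm ext}). \tag{6}
$$

For a nonzero velocity, let $\mathbf t$ be its direction and $\mathbf n$ its positive unit normal. An infinitesimal change of position and velocity is a pair

$$
J=a\mathbf t+y\mathbf n,\qquad\nabla J=b\mathbf t+w\mathbf n, \tag{7}
$$

with norm $|J|+|\nabla J|$. The quantity $\omega=y+w$ is a smooth one-form on the nonzero tangent vectors of $\Sigma$. Set $H=32+8/\rho$.

**Proposition 1.** *There are $\delta_0,S_0>0$ with the following property. Let $\xi(\zeta)$, $0\le\zeta\le\rho/H$, be an $H$-Lipschitz curve of tangent vectors with $|\int_\xi\omega|=\rho/H$. Suppose that their lengths are within $\delta_0$ of one and their base points are at least $\rho$ from the pockets. Then, for some $\zeta$, every motion on $[0,S_0]$ with initial state $\xi(\zeta)$ and covariant acceleration at most $\delta_0$ meets a middle circle.*

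*Proof.* Otherwise, take counterexamples $\xi_j$ for $\delta_0=1/j$ and $S_0=j$, and project them to the torus. A subsequence converges uniformly to a Lipschitz curve $\xi_\infty$ of unit vectors. The derivatives converge weakly, so $|\int_{\xi_\infty}\omega|=\rho/H$. The geodesic equation is locally Lipschitz, so by continuous dependence no geodesic starting on $\xi_\infty$ reaches $r<-1/2$.

A geodesic that reaches $\partial\Sigma$ from the interior does so transversally, because $\partial\Sigma$ is itself a geodesic. It then crosses the whole cylinder at constant radial speed. Thus all geodesics starting on $\xi_\infty$ stay in $\Sigma$ forever.

Lift $\xi_\infty$ to the universal cover of $\Sigma$. The forward endpoints of these geodesics depend continuously on $\zeta$ and lie in the Cantor set of L.2, so they coincide. Both fields in L.3 have $y+w=0$. Therefore $\int_{\xi_\infty}\omega=0$, a contradiction. ∎

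### B. Motion During a Short Time Slot

Let $M_m=M_s=M_*$, and let the closed loop have speed $V$ and gain $L$ on $[0,T]$. Consider a slot $[t_0,t_0+\Delta]\subset[0,T]$ with

$$
\Delta\le d,\qquad LV\Delta^2\le\delta, \tag{8}
$$

where $\delta\in(0,1)$ is a sufficiently small constant depending only on $M_*$. Fix the input before $t_0$. By (4) and Gronwall's inequality, each robot's motion in the slot depends only on its own input in the slot. Consider one robot and drop its index.

Let $o=q(t_0)$, $v=|\dot q(t_0)|$ and $\ell=v\Delta$, and suppose that $\ell\ge1$. Note that $\ell\le v\le CV$. Use the time $s=v(t-t_0)\in[0,\ell]$, denote its derivative by a prime, and set

$$
\eta=\delta/\ell^2\ \ge\ LV/v^2.
$$

By (3), the covariant acceleration and the speed $\nu=|q'|$ satisfy

$$
\nabla q'=v^{-2}M_*^{-1}(\tau+u)=O(\eta),\qquad\nu=1+O(\delta/\ell). \tag{9}
$$

By (4), any two continuations of the input satisfy

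$$
v^{-2}\|\tau(s)-\tilde\tau(s)\|\le C\eta\sup_{[0,s]}\big(\|q-\tilde q\|+\|q'-\tilde q'\|\big). \tag{10}
$$

Let $q_0$ be the motion with zero input in the slot, with unit normal $\mathbf n_0$. Let $s_0$ be the first time at which it is at least $3\rho$ from all pockets. Suppose for now that $s_0$ exists and that $s_1=s_0+\rho\le\ell$. Up to time $s_0$, the motion stays within distance $C$ of $o$.

For $\gamma\in[0,1]$, let $q_\gamma$ be the motion under the pulse

$$
u_\gamma(s)=\gamma\mu v^2M_*(q_0(s))\,\mathbf n_0(s)\,\mathbf 1_{[s_0,s_1]}(s),\qquad\mu=\frac{\varepsilon}{\sqrt{\lambda_2}\,v^2}. \tag{11}
$$

These inputs are admissible, and $c\varepsilon/V^2\le\mu\le C\eta$. Every $q_\gamma$ stays in the exterior during the pulse.

**Proposition 2.** *On $[s_0,\ell]$, each $q_\gamma$ meets middle circles and equators only with $|r'|\ge1/(8\ell)$. Suppose that its $j$th stay in a hemisphere begins with speed $\nu_j$ and radial speed $\alpha_j$. Unless the slot ends first, that stay lasts $\pi/\nu_j+O(\eta/\alpha_j)$. Moreover, $\sum_j1/\alpha_j\le2\ell$.*

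*Proof.* In a cylinder $r''=O(\eta)$, so $r'$ changes by at most $C\delta/\ell$ during one stay. A descent from $r=0$ to $r=-1/2$ has $r'\le-1/(2\ell)$ at some instant. Hence $r'\le-1/(4\ell)$, and $r'$ varies by less than a factor of two, until the equator is reached or the slot ends. The $j$th complete descent therefore takes time at least $1/(2\alpha_j)$. This proves the bound on the sum.

On the hemisphere, the height $h=-\sin(r+1)$ obeys $h''=-\nu^2h+O(\eta)$. At time $s\le4$ after entry, $\nu=\nu_j+O(\eta)$, and so, while the stay lasts,

$$
h=\frac{\alpha_j}{\nu_j}\sin(\nu_js)+O(\eta),\qquad h'=\alpha_j\cos(\nu_js)+O(\eta).
$$

Since $\eta/\alpha_j\le4\delta/\ell$ is small, the next zero of $h$ occurs at $\pi/\nu_j+O(\eta/\alpha_j)$, with radial speed $\alpha_j+O(\eta)$. The motion then climbs the cylinder with $r'\ge1/(8\ell)$. Once it is back at $r=0$, the argument repeats. ∎

The next step is to differentiate in $\gamma$. By (10) and Gronwall's inequality, $(q_\gamma,q_\gamma')$ is Lipschitz in $\gamma$, and its difference quotients are uniformly Lipschitz in $s$. Fix $\gamma$. Every sequence of increments tending to zero has a subsequence along which these quotients converge uniformly and those of the torque converge weakly-$*$. Call any limit $(J,\nabla J)$ a *variation* at $\gamma$. It satisfies the forced Jacobi equation

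$$
\nabla^2J+K\nu^2y\,\mathbf n=G, \tag{12}
$$

where $G$ is the covariant variation of the acceleration in (9).

Equation (12) remains valid at the seams of (5). Equators are met at only finitely many times. Near $r=0$, the geodesic equations are $r''=ff_r\theta'^2$ and $\theta''=-2(f_r/f)r'\theta'$, and only $f_r$ fails to be $C^1$. Its difference quotient is an average of $f_{rr}$ times the difference quotient of $r$. Pass to a weak-$*$ limit of these averages. Since $r'=0$ almost everywhere on the set of times where $r=0$, the usual computation gives (12), with $K$ taking measurable values in $[-1,0]$ on that set.

In the components (7), define

$$
Z(s)=\mu+\sup_{[0,s]}\big(|a|+|b|+|y|+|w|\big).
$$

During the pulse, $(q_\gamma,q_\gamma')-(q_0,q_0')=O(\mu)$. Thus (9)–(11) give $G=\mu\mathbf n\mathbf 1_{[s_0,s_1]}+O(\eta Z)$. The frame $(\mathbf t,\mathbf n)$ rotates at rate $O(\eta)$, so

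$$
\begin{aligned}
a'&=b+O(\eta Z),& b'&=O(\eta Z),\\
y'&=w+O(\eta Z),\quad& w'&=-K\nu^2y+\mu\mathbf 1_{[s_0,s_1]}+O(\eta Z),
\end{aligned} \tag{13}
$$

with zero data at $s_0$. Let $N(s)$ count the hemisphere stays completed in $[s_0,s]$, and set $p=(-1)^N(y+w)$.

**Proposition 3.** *At every time $s\in[s_1,\ell]$ outside the open hemispheres, every variation satisfies*

$$
|J|+|\nabla J|\le Hp,\qquad(-1)^Nw\ge\frac{p}{8\ell},\qquad p\ge c\mu\,e^{c\operatorname{dist}(o,q_\gamma(s))}. \tag{14}
$$

*Proof.* Integrating the first line of (13) gives $|a|+|b|\le C\eta\ell^2Z=C\delta Z$. Hence

$$
Z(s)\le2\mu+2\sup_{[0,s]}(|y|+|w|). \tag{15}
$$

During the pulse, $K=-1$ and $Z=O(\mu)$, so

$$
y=\mu\big(\cosh(s-s_0)-1+O(\delta)\big),\qquad w=\mu\big(\sinh(s-s_0)+O(\delta)\big).
$$

It follows that $p(s_1)\ge\rho\mu$ and that $|y|+|w|\le2p(s_1)$ during the pulse. The ratio $U=w/(y+w)$ satisfies $U(s_1)=(1+e^{-\rho})/2+O(\delta)\in[1/2,1]$.

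Assume that the inequalities

$$
Z\le Hp,\qquad0\le U\le2 \tag{16}
$$

have held outside the hemispheres from $s_1$ up to some instant. They are strict at $s_1$. It will be shown that they remain strict, including at the exit from a hemisphere entered at that instant. By continuity, they then hold throughout.

Outside the hemispheres, $\chi=-K\nu^2\in[0,2]$, and (13) gives

$$
(\ln p)'=U+\chi(1-U)+O(\eta),\qquad U'=\chi(1-U)^2-U^2+O(\eta). \tag{17}
$$

In the $j$th hemisphere, $Z$ grows by a bounded factor. There $(y,w)$ is a harmonic oscillator of frequency $\nu_j$ with forcing $O(\eta p)$, where $p$ is evaluated at entry. By Proposition 2, the stay lasts half a period up to $O(\eta/\alpha_j)$. Thus

$$
(y,w)_{\rm exit}=-(y,w)_{\rm entry}+O(\eta p/\alpha_j),
$$

and both $\ln p$ and $U$ jump by $O(\eta/\alpha_j)$. Since $\sum_j1/\alpha_j\le2\ell$, the absolute values of all jumps and all integrated errors in (17) total at most $C\eta\ell=C\delta/\ell$. For small $\delta$, this is at most $E=1/(24\ell)$.

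Let $\hat U$ be $U$ minus its accumulated errors and jumps, held constant during hemisphere stays. While $\hat U\ge E$, one has $0\le U\le2\hat U$ and $\hat U'\ge-4\hat U^2$. Hence $1/\hat U\le2+4\ell\le6\ell$, and

$$
U\ge\frac1{6\ell}-E=\frac1{8\ell}.
$$

The expression $\chi(1-U)^2-U^2$ is negative for $1\le U\le2$, so also $U\le1+2E<2$.

The expression $U+\chi(1-U)$ is nonnegative. It is at least $1/2$ in the exterior, where $\chi=1+O(\delta)$. Therefore $p$ never falls below $e^{-E}$ times an earlier value, and

$$
p\ge e^{-E}\rho\mu\,e^{s_{\rm ext}/2}, \tag{18}
$$

where $s_{\rm ext}$ is the time spent in the exterior since $s_1$.

Outside the hemispheres, $|y|+|w|\le3p$. Inside one, $|y|+|w|$ is at most seven times the entry value of $p$. Now (15) gives $Z\le(4/\rho+16)p=Hp/2$. Thus (16) remains strict. The first two claims follow, and (6) and (18) give the third. ∎

### C. Lower Bound on the Gain

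The propositions above show that the feedback cannot stop the pulses (11) from spreading the motions apart. The next result deduces that some admissible input keeps the robot from making progress.

**Proposition 4.** *There is $D_0$, depending only on $M_*$, with the following property. In every slot satisfying (8), after any admissible past input, each robot has an admissible input for which*

$$
\operatorname{dist}\big(q(t_0),q(t_0+\Delta)\big)\le D:=D_0\ln(V/\varepsilon).
$$

*Proof.* Since $V/\varepsilon\ge2$, the choice of $D_0$ can make $D$ exceed any given constant. If $v\Delta<1$, then (3) and (8) bound the displacement by $1+C\delta$. So let $\ell\ge1$, and suppose that every admissible input leaves the robot farther than $D$ from $o$ at the end of the slot.

Then $s_0$ exists and $s_1<\ell$, so the family $q_\gamma$ is defined. Because $\mu\ge c\varepsilon/V^2$ and $\ell\le CV$, a large $D_0$ in (14) ensures that, outside the hemispheres,

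$$
p\ge100\ell\quad\text{whenever}\quad\operatorname{dist}(o,q_\gamma(s))\ge D/8. \tag{19}
$$

Call a pocket *intermediate* if it contains a point whose distance from $o$ lies in $[D/4,3D/4]$. All its points then have distance in $[D/8,D]$.

*Step 1: No $q_\gamma$ meets the middle circle of an intermediate pocket.* Fix such a pocket. No $q_\gamma$ is in it during $[0,s_1]$ or at time $\ell$. All crossings of its middle circle are transversal by Proposition 2. Their number is therefore locally constant in $\gamma$, hence constant. Suppose that it is positive.

By transversality, the first crossing time $S(\gamma)$ is Lipschitz. Equator crossings are also transversal, so $N(S(\gamma))$ is a constant $N$. Let $\Phi(\gamma)$ be the oriented angle from $\partial_\theta$ to $q_\gamma'(S(\gamma))$. It is Lipschitz, and it stays in an open interval of length $\pi$ because $r'<0$ at the crossing.

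Take a point of differentiability of $S$ and $\Phi$, and any variation there. Differentiating $r=-1/2$ gives $|dS/d\gamma|\le8\ell|J|$. The field $\partial_\theta$ is parallel on the cylinder. Hence the angle changes at rate $O(\eta)$ in $s$, and its variation at fixed $s$ is $w/\nu$. By (14) and (19), for small $\delta$,

$$
(-1)^N\frac{d\Phi}{d\gamma}\ge\frac{p}{8\ell\nu}-C\eta\ell p\ge\frac{p}{10\ell}\ge10.
$$

Thus $\Phi$ changes by more than $\pi$ on $[0,1]$, which is impossible.

*Step 2: Some $q_\gamma$ meets such a circle.* After $q_0$ first reaches distance $D/2$ from $o$, let $s_*$ be the first time at which it is at least $3\rho$ from all pockets. This time exists because $q_0$ goes on to distance $D$. Moreover, $\operatorname{dist}(o,q_0(s_*))=D/2+O(1)$.

Consider the Lipschitz curve $\gamma\mapsto(q_\gamma(s_*),q_\gamma'(s_*))$. Its derivative is almost everywhere the value of a variation at $s_*$. While its base point stays within $\rho$ of $q_0(s_*)$, the count $N(s_*)$ is constant, and (14) and (19) hold.

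Reparametrize this part of the curve by $\zeta=\int p\,d\gamma$. It becomes $H$-Lipschitz, and $\omega$ equals $(-1)^N$ on its tangent. The parameter $\zeta$ reaches $\rho/H$: the base point cannot travel a distance $\rho$ sooner, and $\gamma$ cannot reach one sooner because $p\ge100$.

By (9), Proposition 1 applies when $\delta$ is small. Each motion on this curve must still travel at least $D/4$, so more than $S_0$ units of time remain when $D_0$ is large. One of them therefore meets a middle circle within distance $\rho+2S_0$ of $q_0(s_*)$. For large $D_0$, that pocket is intermediate. This contradicts Step 1. ∎

**Theorem 1.** *Let $M_m=M_s=M_*$, and assume A.1–A.2. There is a constant $C_*$, depending only on $M_*$, with the following property. For every controller and initial data with speed $V$ and gain $L$ on $[0,T]$, some admissible input gives*

$$
\|q_i(T)-q_i(0)\|\le C_*\Big(1+\frac Td+T\sqrt{LV}\Big)\ln\frac V\varepsilon\qquad\text{for both }i=m,s. \tag{20}
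$$

*Proof.* Divide $[0,T]$ into $\lceil T\max(1/d,\sqrt{LV/\delta})\rceil$ equal slots, which satisfy (8). In each slot in turn, choose $u_m$ and $u_s$ by Proposition 4. The two choices do not interfere, because each robot's motion in the slot depends only on its own input there. Add the displacements and use P.1. ∎

**Corollary 1.** *Let $M_m=M_s=M_*$, and let a controller satisfying A.1–A.2 achieve (2). Set $T=\kappa^{-1}\ln(4A)$ and $V=2AR$. For all sufficiently large $R$, its gain on $[0,T]$ satisfies*

$$
L\ \ge\ \frac{\kappa^2}{33\,C_*^2A\ln^2(4A)}\cdot\frac{R}{\ln^2R}. \tag{21}
$$

*Proof.* For large $R$, (2) bounds the velocities by $V$ and the position error at time $T$ by $R/2$. The two displacements must therefore add up to at least $R/2$ for every admissible input. Theorem 1 gives

$$
R\le4C_*\Big(1+\frac Td+T\sqrt{2ARL}\Big)\ln\frac{2AR}{\varepsilon}.
$$

Hence $L\ge(1-o(1))R/(32C_*^2AT^2\ln^2R)$ as $R\to\infty$. ∎

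### D. ISS Teleoperation With Linear Gain Growth

It remains to show that the exponent in (21) cannot be raised. Consider any robots satisfying P.1–P.3, and measurable delays $0\le d_j(t)\le\bar d$. Modify the delay-free law of [1] to

$$
\tau_i=-k(1+\|\dot q_i\|)\Big[\dot q_i+\sigma\big(q_i-q_j(t-d_j(t))\big)\Big],\qquad\{i,j\}=\{m,s\}. \tag{22}
$$

Let $e=q_m-q_s$, and take the sliding variables $z_m=\dot q_m+\sigma e$ and $z_s=\dot q_s-\sigma e$ of [1], [5]. With $k_i=k(1+\|\dot q_i\|)$, the closed loop is

$$
\begin{aligned}
M_i\dot z_i+\mathbf C_iz_i&=-k_i\Big(z_i+\sigma\int_{t-d_j}^t\dot q_j\Big)+u_i\pm\sigma(M_i\dot e+\mathbf C_ie),\\
\dot e&=-2\sigma e+z_m-z_s.
\end{aligned} \tag{23}
$$

Define

$$
\beta=\sqrt{\lambda_1/\lambda_2},\qquad W_i=2\sqrt{z_i^{\mathsf T}M_iz_i/\lambda_1},\qquad W=\max(\sigma\|e\|,W_m,W_s).
$$

Then $W$ is equivalent to $\|x\|$, and

$$
\beta W_i/2\le\|z_i\|\le W_i/2,\qquad\|\dot q_i\|\le3W/2.
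$$

**Theorem 2.** *Let $\sigma>0$, $48\sigma\bar d\le\beta$ and $k\ge16(c_0+3\sigma\lambda_2)/\beta$. Then the teleoperator (1) under (22) is exponentially ISS, with*

$$
W(t)\le\max\Big(e^{-\sigma t/2}\sup_{[-\bar d,0]}W,\ \frac{8\bar u}{\beta k}\Big) \tag{24}
$$

*whenever $\|u_i\|\le\bar u$. Under A.1–A.2 with $d\le\bar d$, starting at rest with error $R$, its speed and gain are at most a constant times $R$ for large $R$.*

*Proof.* Let $\bar W(t)$, $t\ge-\bar d$, be the right side of (24) plus an arbitrary positive constant. Then $\dot{\bar W}\ge-\sigma\bar W/2$, and $\bar W$ changes by less than a factor $\sqrt2$ over a time $\bar d$.

Suppose that $W/\bar W$ exceeds one. Then there is an interval on which it starts at one, stays at least one and ends above one, with $W\le\sqrt2\,\bar W$ at all times up to its end. On that interval,

$$
\sup_{[t-\bar d,t]}W\le2W(t),\qquad\|u_i\|/k\le\beta W/8.
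$$

Almost everywhere, $\dot W$ is the derivative of an entry that attains the maximum. If that entry is $\sigma\|e\|$, the second line of (23) gives $\dot W\le-\sigma W$. If it is $W_i$, then P.1–P.3 give

$$
\frac12\frac{d}{dt}\big(z_i^{\mathsf T}M_iz_i\big)\le-k_i\|z_i\|\Big(\|z_i\|-3\sigma\bar dW-\frac{c_0+3\sigma\lambda_2}{k}W-\frac{\|u_i\|}{k}\Big).
$$

The three subtracted terms total at most $\beta W/4\le\|z_i\|/2$. Hence $\dot W\le-kW/(2\lambda_2)\le-\sigma W$.

In both cases $W/\bar W$ decreases, a contradiction. This proves (24) and excludes finite escape.

For the last claim, (24) bounds $k_i$ and the bracket in (22) by a constant times $R$. The torque is therefore of order at most $R^2$, and its Lipschitz constants in $q_i$ and $\dot q_i$ are of order at most $R$. Thus (3) and (4) hold with $V$ and $L$ proportional to $R$. ∎

### E. Discussion

By Theorem 2, the quadratic gains of [1] can be replaced by linear ones, and the ultimate error bound $8\bar u/(\beta k\sigma)$ can still be made arbitrarily small. By Corollary 1, no exponent below one works for all robots with P.1–P.3. Proxies, adaptation, prediction and model-based planning cannot change this, since the lower bound allows them all.

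Theorem 1 also quantifies the cost of smaller gains. Suppose that $V$ is proportional to $R$ and that $L$ is of order $R^a$, with $0\le a<1$. Then guaranteeing that the error is halved takes a time of order at least $R^{(1-a)/2}/\ln R$. For constant gains, this is $\sqrt R/\ln R$. These orders are unchanged if $\varepsilon$ shrinks like any fixed negative power of $R$.

The lower bound is a worst-case statement about large errors. The matrix $M_*$ is periodic and has all the properties used in the analysis of [1], but its second derivatives jump, and no serial arm with this inertia is exhibited. Some robots need no growth at all: for constant inertia, the proof of Theorem 2 works with $k_i=k$.

The delay is used only to separate the two robots within a slot. The proof therefore also covers the set-point regulation of a single robot, but it does not cover a centralized teleoperator without delay.

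## IV. Conclusions

This paper has constructed a two-joint robot model for which exponentially ISS teleoperation over a delayed channel requires a gain of order at least $R/\ln^2R$, for every causal controller based on position and velocity measurements. A gain of order $R$ suffices for all robots with the standard properties under bounded time-varying delays. The optimal worst-case growth exponent is therefore one. It remains open whether the logarithmic gap can be closed, and whether the same bound holds for a serial arm.
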